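\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the eigenvalue error bound\\
for condensed pole interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Condensed pole interpolation is a Rayleigh--Ritz method for symmetric, positive
  definite eigenvalue problems with $2\times 2$ block structure. A short proof is
  given for the exponential error bound of Hannukainen, Malinen, and Ojalammi,
  which concerns the method with Chebyshev interpolation points, exact exterior
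  eigenvectors, and no further dimension reduction. In a suitable orthonormal
  basis, the method subspace is seen to contain an explicit family of trial
  vectors. The bound then follows by completing a square and applying the min-max
  principle. The argument covers every eigenvalue in the interval of interest
  without a spectral gap condition, and the resulting bound for the absolute
  error does not depend on the matrices.
\end{abstract}

\section{Introduction}

When one part of a vibrating system is modified many times and the rest is kept
fixed, it pays to compress the fixed part once and for all. Calling the two parts
the \emph{interior} and the \emph{exterior system}, one arrives at an eigenvalue
problem $A\vec x=\lambda M\vec x$ of the form
\begin{equation}\label{eq:problem}
  \begin{bmatrix} A_{11} & A_{12}\\ A_{21} & A_{22}\end{bmatrix}
  \begin{bmatrix} \vec x_1\\ \vec x_2\end{bmatrix}
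  =\lambda
  \begin{bmatrix} M_{11} & M_{12}\\ M_{21} & M_{22}\end{bmatrix}
  \begin{bmatrix} \vec x_1\\ \vec x_2\end{bmatrix}
\end{equation}
where $A$ and $M$ are symmetric and positive definite, and the eigenvalues in an
interval $(0,\Lambda)$ are wanted.

The \emph{condensed pole interpolation} (CPI) method of Hannukainen, Malinen, and
Ojalammi \cite{HMO} represents $\vec x_2$ using the exterior eigenvectors with
eigenvalues below $\gamma\Lambda$, $\gamma>1$, and samples of the exterior
resolvent at $N$ Chebyshev points. Their main result \cite[Th.~4.4]{HMO} is that
each eigenvalue $\lambda\in(0,\Lambda)$ is approximated by a Ritz value
$\tilde\lambda$ with
\begin{equation}\label{eq:HMO}
  \frac{|\lambda-\tilde\lambda|}{\lambda}
  \le C_M\,C(\lambda)\,\Lambda(4\gamma)^3
  \left(\frac{1}{4(\gamma-1)}\right)^{2N+2}.
\end{equation}
The constant $C_M$ measures the coupling in $M$. The constant $C(\lambda)$ comes
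from a theorem of Knyazev and Osborn \cite{KO}, which converts eigenvector
approximation into eigenvalue approximation under a spectral gap condition.

In this article, Eq.~\eqref{eq:HMO} is proved directly from the min-max
principle. The proof gives slightly more: if the $j$th eigenvalue satisfies
$\lambda_j<\Lambda$, then the $j$th Ritz value satisfies
\begin{equation*}
  0\le\tilde\lambda_j-\lambda_j\le
  \frac{\gamma\Lambda}{\bigl(T_N(2\gamma-1)-1\bigr)^2}
\end{equation*}
where $T_N$ is the Chebyshev polynomial of the first kind.

The only earlier proof of Eq.~\eqref{eq:HMO} known to us is the original one. It
expands the coupling term in exterior eigenvectors, estimates each interpolation
error by an $N$th derivative, controls the expansion coefficients by a lemma on
the Schur complement of $M$, and applies the theorem from \cite{KO}. The analysis
of a later partition of unity variant \cite{HMO2} also relies on derivative
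estimates and on \cite{KO}. Three observations make these tools unnecessary.
Firstly, in a basis that is $M$-orthonormal in the \emph{whole} space, there is no
coupling in $M$ to estimate. Secondly, in such a basis, the interpolation error is
an explicit diagonal matrix applied to the vector being approximated. Thirdly,
that vector minimises a quadratic form, so that the error enters the Rayleigh
quotient quadratically.

The individual ingredients are not new. Our trial vectors interpolate the resolvent
together with the coupling term, as is done in \cite[Sec.~3.4]{HMO2}. The closed
form of the interpolation error of $(\lambda-\mu)^{-1}$ is the classical identity
behind Hermite's formula, see \cite[Ch.~11]{Trefethen}. The corresponding
remainder for a Taylor expansion of the resolvent is used in \cite[Sec.~4]{KXS}.
The idea of comparing the reduced problem with an exactly condensed one by a
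min-max principle was used by Elssel and Voss \cite{EV} for component mode
synthesis \cite{CB} and its multilevel version. The last step of our proof is an
elementary version of that idea for several interpolation points.

Notation and the constants in Eq.~\eqref{eq:HMO} are recalled in
Section~\ref{sec:background}. The method subspace and the trial vectors are
described in Section~\ref{sec:method}, and the error bound is proved in
Section~\ref{sec:bound}.

\section{Background}
\label{sec:background}

Throughout, $A,M\in\mathbb R^{n\times n}$ are symmetric and positive definite, and
the diagonal blocks in Eq.~\eqref{eq:problem} have orders $n_1$ and $n_2$. The
corresponding parts of $\vec y\in\mathbb R^n$ are denoted by $\vec y_1$ and
$\vec y_2$. We write $\|\cdot\|$ for the Euclidean norm and
$\|\vec y\|_S^2:=\vec y^TS\vec y$ for a positive definite matrix $S$.

\subsection{Ritz values}

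Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of Eq.~\eqref{eq:problem}.
The \emph{Ritz values} $\tilde\lambda_1\le\tilde\lambda_2\le\dots$ of a subspace
$V\subset\mathbb R^n$ are the eigenvalues of the pencil $(Q^TAQ,Q^TMQ)$ where the
columns of $Q$ form a basis of $V$. The min-max principle (see, e.g.,
\cite{Parlett}) states that
\begin{equation}\label{eq:minmax}
  \tilde\lambda_j=\min_{\substack{Y\subset V\\ \dim Y=j}}\;
  \max_{\vec y\in Y\setminus\{0\}}\frac{\|\vec y\|_A^2}{\|\vec y\|_M^2}
  \;\ge\;\lambda_j\quad\text{for}\quad j\le\dim V.
\end{equation}

\subsection{Constants in the original estimate}

In \cite[Lemma~4.2]{HMO}, the number $C_M^{-1}$ is defined as the smallest
eigenvalue of the positive definite matrix
$I-M_{22}^{-1/2}M_{12}^TM_{11}^{-1}M_{12}M_{22}^{-1/2}$. Since the subtracted
matrix is positive semidefinite, $C_M\ge1$.

The constant $C(\lambda)>0$ is introduced in \cite[Prop.~2.2]{HMO} through the
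property that some Ritz value $\tilde\lambda$ satisfies
\begin{equation}\label{eq:Clambda}
  \frac{|\lambda-\tilde\lambda|}{\lambda}\le
  C(\lambda)\min_{\vec y\in V}\|\vec x-\vec y\|_A^2.
\end{equation}
Here $\vec x$ is an eigenvector for $\lambda$ with $\|\vec x\|_M=1$, chosen to
maximise the right hand side if $\lambda$ is multiple. We do not use
Eq.~\eqref{eq:Clambda} to prove Theorem~\ref{th:main}. It is needed only for
stating the result with the original constant in Corollary~\ref{cor:HMO}.

\section{Trial vectors for condensed pole interpolation}
\label{sec:method}

Fix $\Lambda>0$, $\gamma>1$, and an integer $N\ge1$. The interpolation points
$\xi_i=\frac\Lambda2\bigl(1+\cos\frac{(2i-1)\pi}{2N}\bigr)\in(0,\Lambda)$,
$i=1,\dots,N$, are the zeroes of
\begin{equation}\label{eq:omega}
  \omega(t):=T_N\!\left(\frac{2t}{\Lambda}-1\right)
  =\frac12\left(\frac4\Lambda\right)^{N}\prod_{i=1}^N(t-\xi_i).
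\end{equation}
This polynomial satisfies $|\omega|\le1$ on $[0,\Lambda]$ and $\omega(\Lambda)=1$.

\subsection{The method subspace}

Let $\vec v_1,\dots,\vec v_{n_2}$ be $M_{22}$-orthonormal solutions of
$A_{22}\vec v_k=\mu_kM_{22}\vec v_k$ with $\mu_1\le\dots\le\mu_{n_2}$, and let $K$
be the number of indices with $\mu_k<\gamma\Lambda$. Define
\begin{equation*}
  P:=\sum_{k\le K}\vec v_k\vec v_k^TM_{22}\quad\text{and}\quad
  f(\xi):=\sum_{k>K}\frac{\vec v_k\vec v_k^T}{\mu_k-\xi}.
\end{equation*}
Thus $f(\xi)$ is $(I-P)(A_{22}-\xi M_{22})^{-1}$ with its removable singularities
filled in. The CPI \emph{method subspace} of \cite{HMO} is
\begin{equation}\label{eq:V}
  V:=\mathbb R^{n_1}\times V_2\quad\text{where}\quad
  V_2:=\range(P)+\sum_{i=1}^N
  \range\left(f(\xi_i)\begin{bmatrix}M_{21}&A_{21}\end{bmatrix}\right).
\end{equation}
We may assume $K<n_2$, since otherwise $V=\mathbb R^n$ and all errors vanish.

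\subsection{Orthonormal basis for the full space}

The vectors
$\vec h_k:=\left[\begin{smallmatrix}0\\ \vec v_k\end{smallmatrix}\right]$, $k>K$,
are $M$-orthonormal, and $\vec h_k^TA\vec h_l=\mu_k\delta_{k,l}$. Complete them to
an $M$-orthonormal basis of $\mathbb R^n$. We write $\vec y=(\vec u,\vec w)$ when
$\vec w=(w_k)_{k>K}$ contains the coordinates of $\vec y$ along the $\vec h_k$'s
and $\vec u$ contains the remaining coordinates. For some matrices $B$ and $E$, we
then have
\begin{equation}\label{eq:forms}
  \|\vec y\|_M^2=\|\vec u\|^2+\|\vec w\|^2\quad\text{and}\quad
  \|\vec y\|_A^2=\vec u^TB\vec u+2\vec w^TE\vec u+\vec w^TD\vec w
\end{equation}
where $D:=\diag(\mu_k)_{k>K}\ge\gamma\Lambda I$. The numbers
$\vec h_k^T(A-\xi M)\vec y$ are the entries of $E\vec u+(D-\xi I)\vec w$. Hence,
for $\xi\in(0,\Lambda)$,
\begin{equation}\label{eq:condense}
  \vec h_k^T(A-\xi M)\vec y=0\ \text{ for all }k>K
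  \quad\Longleftrightarrow\quad \vec w=(\xi I-D)^{-1}E\vec u.
\end{equation}

\begin{lemma}\label{lem:trial}
  For $\lambda\in(0,\Lambda)$ and any $\vec u$, define
  \begin{equation}\label{eq:ze}
    \vec z:=(\lambda I-D)^{-1}E\vec u\quad\text{and}\quad
    \vec e:=\omega(\lambda)\,\omega(D)^{-1}\vec z.
  \end{equation}
  Then $(\vec u,\vec z-\vec e)\in V$.
\end{lemma}

\begin{proof}
  Fix $\vec u$. The vector $\vec y:=(\vec u,\vec z-\vec e)$ is a polynomial in
  $\lambda$ of degree less than $N$, because
  \begin{equation*}
    z_k-e_k=\frac{\omega(\mu_k)-\omega(\lambda)}{\lambda-\mu_k}\cdot
    \frac{(E\vec u)_k}{\omega(\mu_k)}.
  \end{equation*}
  It is therefore a linear combination of its values at $\xi_1,\dots,\xi_N$, and it
  suffices to treat $\lambda=\xi_i$. Then $\vec e=0$, and the left side of
  Eq.~\eqref{eq:condense} reads
  \begin{equation*}
    (\mu_k-\xi_i)\,\vec v_k^TM_{22}\vec y_2
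    =\vec v_k^T(\xi_iM_{21}-A_{21})\vec y_1\quad\text{for}\quad k>K.
  \end{equation*}
  Consequently,
  $\vec y_2=\sum_{k=1}^{n_2}\vec v_k\vec v_k^TM_{22}\vec y_2
  =P\vec y_2+f(\xi_i)(\xi_iM_{21}-A_{21})\vec y_1\in V_2$.
\end{proof}

\section{Bound for the eigenvalue error}
\label{sec:bound}

All errors will be measured by
\begin{equation}\label{eq:eps}
  \varepsilon:=\frac{\gamma\Lambda}{\bigl(\omega(\gamma\Lambda)-1\bigr)^2}
  =\frac{\gamma\Lambda}{\bigl(T_N(2\gamma-1)-1\bigr)^2}.
\end{equation}

\begin{lemma}\label{lem:small}
  We have $\varepsilon\le4\gamma\Lambda\,(4(\gamma-1))^{-2N}$, and the vectors in
  Eq.~\eqref{eq:ze} satisfy
  \begin{equation*}
    \|\vec e\|_D^2\le\varepsilon\,
    \min\left\{\|\vec z\|^2,\ \|\vec z-\vec e\|^2\right\}.
  \end{equation*}
\end{lemma}

\begin{proof}
  Since every $\xi_i<\Lambda$, expanding Eq.~\eqref{eq:omega} in powers of
  $t-\Lambda$ gives
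  \begin{equation*}
    \omega(t)-1=\sum_{m=1}^Na_m(t-\Lambda)^m\quad\text{with}\quad
    a_m>0\quad\text{and}\quad a_N=\tfrac12(4/\Lambda)^N.
  \end{equation*}
  Keeping only the last term at $t=\gamma\Lambda$ proves the first claim. The
  expansion also shows that $(\omega(t)-1)/\sqrt t$ is positive and increasing for
  $t>\Lambda$. Hence $\mu_k\le\varepsilon(\omega(\mu_k)-1)^2$ for $k>K$. As
  $\omega(\mu_k)|e_k|\le|z_k|$ by Eq.~\eqref{eq:ze}, we get
  \begin{equation*}
    \sqrt{\mu_k/\varepsilon}\;|e_k|\le(\omega(\mu_k)-1)|e_k|
    \le|z_k|-|e_k|\le\min\{|z_k|,\,|z_k-e_k|\}.
  \end{equation*}
  Squaring and summing over $k>K$ proves the second claim.
\end{proof}

\noindent The two lemmas yield the main result:

\begin{theorem}\label{th:main}
  Let $A$ and $M$ be symmetric and positive definite, $\Lambda>0$, $\gamma>1$, and
  $N\ge1$. Let $V$ and $\varepsilon$ be given by Eqs.~\eqref{eq:V}
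  and~\eqref{eq:eps}. If $(\lambda_j,\vec x)$ is an eigenpair of
  Eq.~\eqref{eq:problem} with $\lambda_j<\Lambda$ and $\|\vec x\|_M=1$, then
  \begin{enumerate}
  \item[\textup{(i)}] $\min_{\vec y\in V}\|\vec x-\vec y\|_A^2\le\varepsilon$;
  \item[\textup{(ii)}] $\dim V\ge j$ and
    $0\le\tilde\lambda_j-\lambda_j\le\varepsilon$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We use Lemmas~\ref{lem:trial} and~\ref{lem:small} with $\lambda=\lambda_j$.

  (i) By Eq.~\eqref{eq:condense}, the eigenvector has the form
  $\vec x=(\vec u,\vec z)$. For $\vec y:=(\vec u,\vec z-\vec e)\in V$,
  Eq.~\eqref{eq:forms} gives
  $\|\vec x-\vec y\|_A^2=\|\vec e\|_D^2\le\varepsilon\|\vec z\|^2\le\varepsilon$.

  (ii) The quadratic form $q(\vec y):=\|\vec y\|_A^2-\lambda\|\vec y\|_M^2$ is
  nonpositive on the $j$-dimensional space $X$ spanned by $M$-orthonormal
  eigenvectors for $\lambda_1,\dots,\lambda_j$. Given $(\vec u,\vec w)\in X$, define
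  $\vec z,\vec e$ by Eq.~\eqref{eq:ze}, and let
  $\vec y:=(\vec u,\vec z-\vec e)\in V$. Because $E\vec u=-(D-\lambda I)\vec z$,
  completing the square in Eq.~\eqref{eq:forms} gives
  \begin{equation*}
    q(\vec u,\vec w')=q(\vec u,\vec z)+\|\vec w'-\vec z\|_{D-\lambda I}^2
    \quad\text{for all}\quad\vec w'.
  \end{equation*}
  The choice $\vec w'=\vec w$ shows that $q(\vec u,\vec z)\le0$. The choice
  $\vec w'=\vec z-\vec e$ then yields
  \begin{equation*}
    q(\vec y)\le\|\vec e\|_D^2\le\varepsilon\|\vec z-\vec e\|^2
    \le\varepsilon\|\vec y\|_M^2.
  \end{equation*}
  The linear map $(\vec u,\vec w)\mapsto\vec y$ is injective on $X$: if $\vec y=0$,
  then $\vec u=0$ and $\|\vec w\|_{D-\lambda I}^2=q(0,\vec w)\le0$, so
  $\vec w=0$. Its image is thus a $j$-dimensional subspace of $V$ on which
  $\|\vec y\|_A^2\le(\lambda+\varepsilon)\|\vec y\|_M^2$. The claim follows from
  Eq.~\eqref{eq:minmax}.
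\end{proof}

\begin{corollary}[{\cite[Th.~4.4]{HMO}}]\label{cor:HMO}
  Let $A$, $M$, $\Lambda$, $\gamma$, $N$, and $V$ be as in Theorem~\ref{th:main},
  and let $\lambda\in(0,\Lambda)$ be an eigenvalue of Eq.~\eqref{eq:problem}. Let
  $C(\lambda)$ be either $1/\lambda$ or any positive constant satisfying
  Eq.~\eqref{eq:Clambda}, such as the one used in \cite{HMO}. Then some Ritz value
  $\tilde\lambda$ of $V$ satisfies Eq.~\eqref{eq:HMO}.
\end{corollary}

\begin{proof}
  We have $|\lambda-\tilde\lambda|/\lambda\le C(\lambda)\varepsilon$, by
  Theorem~\ref{th:main}(ii) in the first case and by Theorem~\ref{th:main}(i) in
  the second. Since $C_M\ge1$, Lemma~\ref{lem:small} gives
  \[
    \varepsilon\le
    C_M\left(\frac{\gamma}{\gamma-1}\right)^{2}
    \frac{4\gamma\Lambda}{(4(\gamma-1))^{2N}}
    =C_M\Lambda(4\gamma)^3\left(\frac1{4(\gamma-1)}\right)^{2N+2}.\qedhere
  \]
\end{proof}

\begin{remark}
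  Let $\rho:=(\sqrt\gamma+\sqrt{\gamma-1})^2>1$. Then
  $T_N(2\gamma-1)=(\rho^N+\rho^{-N})/2$, and
  \begin{equation*}
    \varepsilon=\frac{4\gamma\Lambda\,\rho^{-2N}}{(1-\rho^{-N})^4}.
  \end{equation*}
  Thus, Theorem~\ref{th:main} gives exponential convergence in $N$ for every
  $\gamma>1$, whereas the last factor in Eq.~\eqref{eq:HMO} decays only for
  $\gamma>5/4$.
\end{remark}

\section{Conclusions}

The error bound for CPI has been derived from one family of trial vectors, one
inequality for the Chebyshev polynomial, and the min-max principle. For
eigenvalues in $(0,\Lambda)$, the bound $\varepsilon$ depends only on $\Lambda$,
$\gamma$, and $N$. It is therefore uniform over any family of symmetric, positive
definite problems sharing the space $V_2$ in Eq.~\eqref{eq:V}, even if eigenvalues
cluster or cross as the interior system varies. The additional errors caused by
truncating $V_2$ with a singular value decomposition or by using inexact exterior
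eigenvectors are studied separately in \cite{HMO}, and they have not been
considered here.

\end{document}
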